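# A DIRECT PROOF THAT MINIMAL OPTIMAL SELECTIONS IN MONOTROPIC PROGRAMMING ARE WELL BEHAVED

Claude

*Autonomous unpublished manuscript*

Consider a separable parametric cost whose minimum, subject to linear equations, is finite and attained. Suppose each term is convex and lower semicontinuous in its variable, and subadditive in its variable and parameter. Gautier, Granot, and Zheng (1998) showed that breaking ties with a separable, strictly convex and coercive function yields an optimal selection with the Ripple and Monotonicity Properties. For real parameters and doubly subadditive costs, the selection also has the Smoothing Property. Their proof combines three existence theorems with a limit of perturbed problems. We derive all three properties from one short exchange lemma that compares two selected solutions directly. In the doubly subadditive case, the argument also gives the Lipschitz bound for every pair of parameters, step-connected or not.

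*Key words:* Monotropic programming, qualitative sensitivity analysis, optimal selections, elementary vectors, substitutes, complements, ripples.

**1. Introduction.** This paper concerns monotropic problems, in which a separable convex cost is minimized under linear constraints. Qualitative sensitivity analysis seeks to predict, from the constraint matrix, in which direction and how far an optimal solution moves when a parameter changes. If there are several optimal solutions, such predictions need a rule for choosing among them. For network flows, Granot and Veinott (1985) obtained a rule from an iterated limit of perturbed problems. Gautier, Granot, and Zheng (1998), hereafter GGZ, found a much more convenient one, valid for any constraint matrix: take the optimal solution that minimizes a fixed separable, strictly convex function $v$. Their main result (GGZ, Theorem 4) is that, for convex, lower semicontinuous and subadditive costs, this *minimal optimal selection* is well behaved in the sense recalled in §3.

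The proof in GGZ, the only one we know, is indirect. It adds $\epsilon v$ to the cost and shows by a compactness argument that the perturbed solutions converge to the minimal one. The desired properties come from separate Ripple, Monotonicity and Smoothing Theorems. For the proofs of these, GGZ refer to Granot and Veinott (1985) and Gautier and Granot (1994).

Our aim is twofold. First, we give in §4 a complete proof that needs neither the perturbation nor the three theorems. Move two selected solutions toward each other by opposite steps in the null space, with no coordinate overshooting. This cannot raise the sum of their values of $v$, so it must strictly raise the sum of their costs. Some single coordinate must therefore resist the move. Evaluating its cost at one step length gives ripples and monotonicity, and a second step length gives smoothing. The only auxiliary fact is conformal decomposition, which we prove in §2. Second, we note in §5 how the three existence theorems are recovered, and that the Lipschitz bound for doubly subadditive costs no longer needs step-connected parameters.

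The ingredients have a long history. Exchanging conformal cycles between two optimal flows underlies the work of Gale and Politof (1981) and Granot and Veinott (1985). Double subadditivity and the substitution $t_j-x_j$ also come from the latter paper. The exchange inequality for separable convex functions is standard in proximity theory, as is the use of an extremal optimal solution to exclude a conformal circuit; see Hochbaum and Shanthikumar (1990), Eisenbrand et al. (2019, §3.5), and Ekbatani, Natura, and Végh (2021, Lemma 9.1). Adding two optimality inequalities is the basic device of Topkis (1978). Versions with partial exchanges appear in Quah (2007) and in Galichon, Hsieh, and Sylvestre (2026, Theorem 2.2). Our contribution is to apply a single exchange to the cost and to $v$ at once, and to obtain the whole theorem from it.

**2. Notation and preliminaries.** Let $A$ be a real $m\times n$ matrix, $b\in\mathbb R^m$, and $J=\{1,\dots,n\}$. The parameter $t$ ranges over a subset $T$ of a product $T_1\times\dots\times T_n$ of lattices. Given costs $c_j:\mathbb R\times T_j\to\mathbb R\cup\{+\infty\}$, the problem is

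$$
\min\Big\{c(x,t)=\sum_{j\in J}c_j(x_j,t_j)\;:\;Ax=b\Big\}.\tag{1}
$$

Its set of optimal solutions is $X(t)$. An *optimal selection* assigns a point $x(t)\in X(t)$ to each $t\in T$. For this to make sense, we assume throughout that the minimum in (1) is finite and attained. Since $T$ is arbitrary, parameters for which this fails can simply be discarded.

Write $N(A)$ for the null space of $A$ and $\sigma(z)=\{k:z_k\ne0\}$ for the support of $z$. The *elementary vectors* are the nonzero vectors of $N(A)$ with minimal support, and $E(A)$ is the set of these. A vector $z$ *conforms* to $d$ if $z_kd_k>0$ for every $k\in\sigma(z)$. The following lemma is classical (Rockafellar 1969).

**Lemma 1 (Conformal Decomposition).** *Every $d\in N(A)$ is a finite, possibly empty, sum of elementary vectors that conform to $d$.*

**Proof.** Let $d\neq0$. Among the nonzero vectors of $N(A)$ that conform to $d$, choose $e$ with minimal support. Suppose a nonzero $u\in N(A)$ had $\sigma(u)\subsetneq\sigma(e)$, and let $\lambda$ be a ratio $e_k/u_k$, $k\in\sigma(u)$, of least absolute value. Then $e-\lambda u$ would be nonzero, conform to $d$, and have smaller support than $e$. Hence $e$ is elementary. For $\mu=\min\{d_k/e_k:k\in\sigma(e)\}>0$, the vector $d-\mu e$ conforms to $d$ and has smaller support than $d$. Induction on $|\sigma(d)|$ finishes the proof. □

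**3. Qualitative properties of optimal selections.** We recall the notions used by GGZ. Let $i,j,k\in J$.

- Write $i\preceq_j k$ if every $e\in E(A)$ with $e_ie_j\ne0$ has $e_k\ne0$. Write $i\preceq^q_j k$ if every such $e$ has $|e_i|\le|e_k|$.

- The variables $i$ and $j$ are *complements* if $e_ie_j\ge0$ for all $e\in E(A)$. They are *substitutes* if $e_ie_j\le0$ for all $e\in E(A)$.

- The *Ripple Multiplier* $M_{ki}$ is $\max\{|e_i|:e\in E(A),\ e_k=1\}$, or $0$ if there is no such $e$. It is finite because elementary vectors with equal supports are proportional. By scaling,

$$
|e_i|\le M_{ki}|e_k|\qquad\text{for all } e\in E(A)\text{ with } e_k\ne0.\tag{2}
$$

- The cost $c_j$ is *subadditive* if $c_j(p\wedge p')+c_j(p\vee p')\le c_j(p)+c_j(p')$ for all $p,p'$ in the lattice $\mathbb R\times T_j$. We use only the special case

$$
c_j(a,s)+c_j(a',s')\le c_j(a',s)+c_j(a,s')\qquad\text{for } a\le a',\ s\le s'.\tag{3}
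$$

- If $T_j\subseteq\mathbb R$, then $c_j$ is *doubly subadditive* when both $c_j$ and $c_j^\#(a,s)=c_j(s-a,s)$ are subadditive.

- Two parameters are *monotonically step-connected* if they are joined by a finite sequence in $T$ that changes one component at a time and is monotone in each component.

An optimal selection $x(\cdot)$ may have the following properties.

*Ripple Property.* If $t$ and $t'$ differ only in component $j$, then $d=x(t')-x(t)$ is a sum of elementary vectors that conform to $d$ and have $j$ in their supports. Moreover, $|d_i|\le M_{ki}|d_k|$ when $i\preceq_jk$, and $|d_i|\le|d_k|$ when $i\preceq_j^qk$.

*Monotonicity Property.* The component $x_i(t)$ is nondecreasing in $t_j$ when $i$ and $j$ are complements, and nonincreasing in $t_j$ when they are substitutes.

*Smoothing Property* (for real parameters). The function $M_{ji}t_j-x_i(t)$ is nondecreasing in $t_j$ when $i$ and $j$ are complements, and $-M_{ji}t_j-x_i(t)$ is nonincreasing in $t_j$ when they are substitutes. The same holds with $M_{ji}x_j(t)$ in place of $M_{ji}t_j$. Finally, for monotonically step-connected $t$ and $t'$,

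$$
\|x(t')-x(t)\|_\infty\le\Big(\max_{i,j}M_{ij}\Big)\,\|t'-t\|_1.\tag{4}
$$

**Remark 1 (Indices of the Multipliers).** The order of the subscripts in the Smoothing Property is forced. With the constraint $x_2=2x_1$ and the cost $(x_1-t_1)^2$, one has $x_2(t)=2t_1$, $M_{12}=2$ and $M_{21}=1/2$. The maximum in (4) includes $i=j$. This changes nothing if $M_{ij}>0$ for some $i\ne j$, since then $M_{ij}M_{ji}\ge1$, whereas diagonal multipliers are at most $1$. Otherwise the diagonal may be needed, as $A=0$ and $c_j=(x_j-t_j)^2$ show.

A selection is *well behaved* if it has the Ripple and Monotonicity Properties and, whenever the parameters are real and all costs are doubly subadditive, the Smoothing Property.

**4. Minimal optimal selections.** Fix a real-valued, strictly convex and coercive function $v(x)=\sum_kv_k(x_k)$ on $\mathbb R^n$, such as $\sum_k x_k^2$. When the costs are convex and lower semicontinuous (l.s.c.) in $x$, the nonempty set $X(t)$ is closed and convex. Thus $v$ has exactly one minimizer on it, which defines the *minimal optimal selection*

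$$
x(t)=\operatorname{argmin}\{v(x):x\in X(t)\}.
$$

Lower semicontinuity and coercivity play no further role. The next theorem is Theorem 4 of GGZ, with the addition of (5). It is proved in §4.2.

**Theorem 2 (Minimal Optimal Selections Are Well Behaved).** *Suppose that the minimum in (1) is finite and attained for all $t\in T$, that each $c_j(\cdot,t_j)$ is convex and l.s.c., and that each $c_j$ is subadditive. Then the minimal optimal selection has the Ripple and Monotonicity Properties. If, in addition, $T_j\subseteq\mathbb R$ and $c_j$ is doubly subadditive for every $j$, then it has the Smoothing Property, and*

$$
|x_i(t')-x_i(t)|\le\sum_{j\in J}M_{ji}\,|t'_j-t_j|\qquad\text{for all } i\in J\text{ and all } t,t'\in T.\tag{5}
$$

**4.1. An exchange lemma.** Fix $t,t'\in T$, and put $x=x(t)$, $x'=x(t')$ and $d=x'-x\in N(A)$. For $k\in J$ and $w\in\mathbb R$, let

$$
\varphi_k(w)=c_k(x_k+w,\,t_k)+c_k(x'_k-w,\,t'_k).
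$$

This function is convex, and it is finite at $0$. Call an index $j\in\sigma(d)$ *rigid* if $\varphi_j(w)>\varphi_j(0)$ for every $w$ with $wd_j>0$.

**Lemma 3 (Exchange).** *Every nonzero $z\in N(A)$ that conforms to $d$ has a rigid index in its support.*

**Proof.** Suppose not. Then for each $k\in\sigma(z)$ there is a $w_k$, of the same sign as $d_k$ and $z_k$, with $\varphi_k(w_k)\le\varphi_k(0)$. Replace $z$ by a small positive multiple, so that each nonzero $z_k$ lies between $0$ and $w_k$ and also between $0$ and $d_k$. By convexity, $\varphi_k(z_k)\le\varphi_k(0)$ for all $k\in J$. Summing gives

$$
c(x+z,t)+c(x'-z,t')\le c(x,t)+c(x',t').\tag{6}
$$

Both $x+z$ and $x'-z$ satisfy the constraints, so (6) forces $x+z\in X(t)$ and $x'-z\in X(t')$.

The convex function $w\mapsto v_k(x_k+w)+v_k(x'_k-w)$ takes the same value at $0$ and at $d_k$, so its value at $z_k$ is no larger. Summing again gives

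$$
v(x+z)+v(x'-z)\le v(x)+v(x').
$$

This is impossible, since $z\ne0$ and $x$, $x'$ are the unique minimizers of $v$ on $X(t)$, $X(t')$. □

**4.2. Proof of Theorem 2.** We may assume $d\ne0$. By Lemma 1, write $d=\sum_re^r$ with elementary vectors $e^r$ that conform to $d$. There is no cancellation in this sum, so $|d_i|=\sum_r|e_i^r|$ for every $i$. By Lemma 3, each $\sigma(e^r)$ contains a rigid index.

For a rigid index $j$, the choice $w=d_j$ gives

$$
c_j(x'_j,t_j)+c_j(x_j,t'_j)>c_j(x_j,t_j)+c_j(x'_j,t'_j).
$$

This fails if $t_j=t'_j$. By (3), it also fails if $t_j<t'_j$ and $x'_j<x_j$. Hence

$$
\text{a rigid } j \text{ has } t_j\ne t'_j,\ \text{ and has } d_j>0 \text{ if } t_j<t'_j.\tag{7}
$$

*Ripples.* Let $t$ and $t'$ differ only in component $j$. By (7), $j$ is the only rigid index, so $e_j^r\ne0$ for all $r$. If $i\preceq_jk$, then for each $r$ either $e_i^r=0$ or $e_k^r\ne0$. In both cases $|e_i^r|\le M_{ki}|e_k^r|$, by (2). If $i\preceq_j^qk$, then $|e_i^r|\le|e_k^r|$ for each $r$. Summing over $r$ gives both ripple inequalities.

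*Monotonicity.* Suppose also that $t_j<t'_j$. Then $d_j>0$ by (7), so $e_j^r>0$ for all $r$. By (2), $0\le e_i^r\le M_{ji}e_j^r$ if $i$ and $j$ are complements, and $0\le-e_i^r\le M_{ji}e_j^r$ if they are substitutes. Summing over $r$ gives, respectively,

$$
0\le d_i\le M_{ji}d_j\qquad\text{and}\qquad 0\le-d_i\le M_{ji}d_j.\tag{8}
$$

*Smoothing.* Now let the costs be doubly subadditive and let $t,t'\in T$ be arbitrary. We claim that

$$
|d_j|\le|t'_j-t_j|\qquad\text{for every rigid } j.\tag{9}
$$

Interchanging $t$ and $t'$ replaces $d$ by $-d$ and $\varphi_j(w)$ by $\varphi_j(-w)$, so it preserves rigidity. By (7) we may therefore assume that $\delta=t'_j-t_j>0$ and $d_j>0$. If $d_j>\delta$, then $a=t'_j-x'_j$ is less than $a'=t_j-x_j$. Inequality (3) for $c_j^\#$, with $s=t_j$ and $s'=t'_j$, then reads

$$
c_j(x'_j-\delta,t_j)+c_j(x_j+\delta,t'_j)\le c_j(x_j,t_j)+c_j(x'_j,t'_j).
$$

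This says that $\varphi_j(d_j-\delta)\le\varphi_j(0)$, contrary to rigidity. So (9) holds.

When only $t_j$ changes, (8) and (9) give all the monotonicity statements in the Smoothing Property. In general, let $R$ be the set of rigid indices. Each $\sigma(e^r)$ meets $R$, so (2) gives $|e_i^r|\le\sum_{j\in R}M_{ji}|e_j^r|$. Summing over $r$ and using (9), we obtain

$$
|d_i|\le\sum_{j\in R}M_{ji}|d_j|\le\sum_{j\in J}M_{ji}|t'_j-t_j|.
$$

This is (5), and (4) follows. □

**5. Consequences.** The proof is complete. We close with two by-products.

**5.1. The existence theorems.** Theorems 2 and 3 of GGZ assert that monotone and smooth optimal selections exist. They follow from our Theorem 2 with $v(x)=\sum_kx_k^2$, and their hypothesis that $X(t)$ is bounded is not needed.

The Ripple Theorem (GGZ, Theorem 1) has weaker hypotheses and starts from an arbitrary optimal solution, so it is not a corollary. It does follow from (6) by the classical exchange argument. Let $t$ and $t'$ differ only in component $j$, and assume only that $c_k(\cdot,t_k)$ is convex for $k\ne j$. Take any $x\in X(t)$ and $x'\in X(t')$, and define $d$ and $\varphi_k$ as before. Decompose $d$ by Lemma 1, and let $z$ be the sum of the terms that vanish at $j$. Then $z_j=0$. For $k\ne j$, the number $z_k$ lies between $0$ and $d_k$, and $\varphi_k(0)=\varphi_k(d_k)$. Thus (6) holds, and $x'-z\in X(t')$. The difference $(x'-z)-x$ is the conformal sum of the remaining terms, all of which have $j$ in their supports. The ripple inequalities follow as in §4.2.

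**5.2. Simultaneous changes.** Bound (5) requires no path from $t$ to $t'$ inside $T$. For example, let $T=\{su:s\in\mathbb R\}$, where $u\in\mathbb R^n$ has at least two nonzero entries, so that one scalar drives several parameters. No two distinct points of $T$ are step-connected. Under the hypotheses of (5), the minimal optimal selection is nevertheless Lipschitz on $T$. If $A$ is a node-arc incidence matrix, its elementary vectors are multiples of signed simple cycles and all multipliers are at most $1$. The bound then becomes $\|x(s'u)-x(su)\|_\infty\le\|u\|_1\,|s'-s|$.
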